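# Limit distributions and likelihood ratio intervals for monotone spline sieve estimators in partly linear likelihood models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G15, 62G20

*Keywords:* Chernoff distribution; Current status data; Likelihood ratio; Monotone B-splines; Sieve estimation

## Abstract

We derive the pointwise limit distribution of the monotone B-spline sieve maximum likelihood estimator. The log-likelihood is a smooth, strongly concave function of a partly linear predictor, the monotone component is smooth with positive derivative, and the point is interior. The splines have any order $l\ge2$ and asymptotically locally equal knot spacings. The number of knots may grow at any rate that makes the bias negligible and is $o(n/\log n)$. The limit is normal with $o(n^{1/3})$ knots and is Chernoff's distribution with many more than $n^{1/3}$ knots. At the customary order $n^{1/3}$ a family of non-normal limits appears. We also obtain the limit of the pointwise likelihood ratio statistic. If the point of interest is a knot or a midpoint between knots, the ordinary $\chi_1^2$ critical value gives asymptotically valid, possibly conservative, intervals in all three regimes. Their length is $O_p(n^{-1/3})$ throughout. The results apply to partly linear regression and to the Cox and proportional odds models for current status data.

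## 1. Introduction

This paper concerns inference for the nondecreasing function $\psi$ in the model

$$Y=X^T\beta+\psi(Z)+\varepsilon, \tag{1}$$

and in other models whose likelihood depends on the predictor $X^T\beta+\psi(Z)$. Huang [9] estimated $\psi$ in (1) by isotonic regression. Lu [12] used B-splines with ordered coefficients, in the tradition of Ramsay [15], and studied the global rate for $\psi$ and efficient inference for $\beta$. The same sieve is used for panel counts [13] and interval censored data [21]. Lu worked with about $n^{1/3}$ and $n^{2/5}$ knots and observed that the choice mattered little. That paper suggested the Cox and proportional odds models as further applications and left the limit distribution of the estimator of $\psi$ as an open problem.

The available theory describes two extremes. With few knots the ordering constraints are eventually inactive, and the estimator inherits the normal limit of the unconstrained spline [10,22]; see also Meyer [14]. With no smoothing, the limit is Chernoff's distribution [8,9], and the likelihood ratio has the pivotal limit of Banerjee and Wellner [1,2].

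For step functions, the passage between these extremes has been studied through grouped data [18,20]. The closest precedent for our results is Tang, Banerjee and Kosorok [17], who found three regimes, separated at $n^{1/3}$ grid points, for current status data on a grid. The step function results rest on the greatest convex minorant formula, which is unavailable once the basis functions overlap. Lebair and Shen [11] obtained uniform rates for certain constrained splines. To our knowledge, the literature has no limit law for the estimator of [12] when its constraints bind, although this is the situation for both knot rules used there.

We solve the problem under the conditions of Section 3, which include a positive derivative, an interior point, locally regular knots and undersmoothing. Let $k_n=o(n/\log n)$ be the number of basis functions.

1. If $k_n\ll n^{1/3}$, the estimator is asymptotically normal.
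2. If $k_n/n^{1/3}$ has a positive finite limit, the estimator converges at rate $n^{1/3}$ to a non-normal law. This law depends on the spline order, the relative mesh and the limiting position of the point between the knots.
3. If $k_n\gg n^{1/3}$, the estimator has the same limit law as the isotonic estimator, including the constant.

The regime cannot be read off from a single sample, so a practical procedure should not depend on it. We show that the $\chi_1^2$ calibration of the likelihood ratio has this property at knots and midpoints. It needs no bandwidth, no derivative estimate and no resampling. Such validity is not automatic under linear inequality constraints, as the counterexample of Batlle et al. [3] shows.

The main tool is a deterministic locality lemma. It exchanges parts of two monotone coefficient vectors by truncating their *values*, which preserves order, instead of cutting at an index, which does not. Widman's hole-filling iteration [19] then shows that distant observations have little influence, whichever constraints are active. This is a nonlinear counterpart of the decay of inverses of band matrices [7]. The $\chi_1^2$ bound follows from a symmetry of the limit problem and Gaussian isoperimetry [5,16].

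Section 2 defines the estimator and the limit problem. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Method and limit problem

Let $(Y_i,X_i,Z_i)$, $i\le n$, be independent copies of $(Y,X,Z)$, with $X\in\mathbb R^d$ and $Z\in[0,1]$. The linear part may be absent. For a given function $\ell$, put

$$l_n(\beta,\psi)=\sum_{i=1}^n\ell\{Y_i,X_i^T\beta+\psi(Z_i)\}.$$

Let $B_j$ be the B-splines of order $l\ge2$ on $[0,1]$, with simple interior knots and boundary knots of multiplicity $l$. The knots may depend on $Z_1,\dots,Z_n$. For a fixed $L$, the sieve is

$$\mathcal M_n=\Big\{\sum_j\alpha_jB_j:\ -L\le\alpha_1\le\dots\le\alpha_{k_n}\le L\Big\}.$$

Let $(\hat\beta_n,\hat\psi_n)$ maximize $l_n$ over $\Theta\times\mathcal M_n$. The likelihood ratio statistic for $\psi(z)=t$ is

$$\mathrm{lrt}_n(z,t)=2l_n(\hat\beta_n,\hat\psi_n)-2\max\{l_n(\beta,\psi):\beta\in\Theta,\ \psi\in\mathcal M_n,\ \psi(z)=t\}.$$

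Both maximizations are concave programs. The statistic is infinite if the constraint cannot be met.

The limit problem has a relative mesh $c\in[0,\infty]$ and a phase $\varphi\in[0,1]$. For $j\in\mathbb L=\mathbb Z+\varphi+l/2$, let $N_j$ be the B-spline of order $l$ with unit spacing centered at $j$. Its knots lie in $\mathbb Z+\varphi$. Define sets $\mathcal E_M$ of error functions as follows.

- If $0<c<\infty$, $\mathcal E_M$ consists of the functions $\sum_je_jN_j(\cdot/c)$ such that $e_j=0$ for $|j|c>M$ and $e_{j+1}-e_j\ge-c$ for all $j$.
- If $c=0$, it consists of the functions $e$ vanishing outside $[-M,M]$ such that $x+e(x)$ is nondecreasing.
- If $c=\infty$, it is the linear span of $\{N_j:|j|\le M\}$.

Let $W$ be a standard two-sided Brownian motion, and set

$$Q(e)=\int e^2\,dx-2\int e\,dW,\qquad \int e\,dW:=-\int W\,de.$$

Let $\hat e_M$ minimize $Q$ over $\mathcal E_M$, taking the right-continuous version when $c=0$. Put

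$$\Lambda_M=\min\{Q(e):e\in\mathcal E_M,\ e(0)=0\}-Q(\hat e_M).$$

We shall prove that the limits

$$V_{c,\varphi}=\lim\hat e_M(0),\qquad \Lambda_{c,\varphi}=\lim\Lambda_M \tag{2}$$

exist almost surely as $M\to\infty$ through powers of two.

## 3. Asymptotic results

Let $(\beta_0,\psi_0)$ be the true parameter and $\eta_0=X^T\beta_0+\psi_0(Z)$. Primes on $\ell$ denote derivatives in its second argument. Write $S=\ell'(Y,\eta_0)$, $D=-\ell''(Y,\eta_0)$ and

$$v(z)=E(S^2\mid Z=z),\quad J(z)=E(D\mid Z=z),\quad h^*(z)=E(DX\mid Z=z)/J(z).$$

The point of interest $z_n$ may depend on $Z_1,\dots,Z_n$. The letter $C$ denotes a finite positive constant. We assume the following.

**(C1)** $\Theta$ is compact and convex, $\beta_0$ is interior to it, and $\sup|\psi_0|<L$. The covariate $X$ is bounded and $E\,\mathrm{Var}(X\mid Z)$ is positive definite.

**(C2)** $\psi_0'>0$ on $[0,1]$, and $\psi_0^{(p-1)}$ is Lipschitz for an integer $p$ with $2\le p\le l$.

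**(C3)** $Z$ has a continuous positive density $f$ on $[0,1]$.

**(C4)** On a compact interval containing all predictor values allowed by $\Theta$ and $L$, we have $C^{-1}\le-\ell''\le C$ and $|\ell'''|\le C$, uniformly in $y$. Also $E(S\mid X,Z)=0$ and $E(S^4\mid X,Z)\le C$. The functions $v$ and $J$ are continuous and positive, and $h^*$ is Lipschitz.

**(C5)** There are constants $\delta_n$ with $n\delta_n^{2p+1}\to0$ and $n\delta_n/\log n\to\infty$ such that, with probability tending to one, all knot spacings lie in $[\delta_n/C,C\delta_n]$.

**(C6)** $z_n\to z_0\in(0,1)$ in probability. For each $R$, the knot spacings within distance $R\max(\delta_n,n^{-1/3})$ of $z_n$ are uniformly $\delta_n\{1+o_p(1)\}$.

**Remark 1.** Equally spaced knots and sample quantile knots, the two placements used in [12], satisfy the knot conditions whenever

$$n^{1/(2p+1)}\ll k_n\ll n/\log n.$$

One takes $\delta_n=1/k_n$ and $\delta_n=1/\{k_nf(z_0)\}$, respectively. The lower bound is the usual undersmoothing condition.

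Define

$$\sigma_0^2=\frac{v(z_0)}{f(z_0)J(z_0)^2},\qquad \rho_n=\Big\{\frac{\sigma_0^2}{n\psi_0'(z_0)^2}\Big\}^{1/3},\qquad \lambda_n(t)=\frac{J(z_0)}{v(z_0)}\,\mathrm{lrt}_n(z_n,t).$$

For a correctly specified likelihood satisfying the information identity, $v=J$, so $\lambda_n$ is the likelihood ratio statistic itself. Let $\varphi_n\delta_n$ be the distance from $z_n$ to the first knot in $[z_n,1]$.

**Theorem 1 (Limit distribution).** *Assume (C1)–(C6). Suppose that $\delta_n/\rho_n\to c\in[0,\infty]$ and that $\varphi_n$ converges in probability to a constant $\varphi$. Put*

$$s_n=\begin{cases}\{\sigma_0^2\psi_0'(z_0)/n\}^{1/3},&c<\infty,\\ \sigma_0(n\delta_n)^{-1/2},&c=\infty.\end{cases}$$

*Then the limits (2) exist, and*

$$\Big(\frac{\hat\psi_n(z_n)-\psi_0(z_n)}{s_n},\ \lambda_n\{\psi_0(z_n)\}\Big)\to(V_{c,\varphi},\Lambda_{c,\varphi})$$

*in distribution. The limits have the following properties.*

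*(a) If $c=\infty$, then $\Lambda_{c,\varphi}\sim\chi_1^2$, and $V_{c,\varphi}$ is centered normal with variance $\sup e(0)^2/\int e^2$. The supremum is over nonzero finite linear combinations of the $N_j$.*

*(b) If $0<c<\infty$, then $V_{c,\varphi}$ is nondegenerate and*

$$P(|V_{c,\varphi}|>t)\le2\exp(-t^3/32),\qquad t\ge8c.$$

*In particular, it is not normal.*

*(c) If $c=0$, then for every $l$ and $\varphi$, the variable $V_{c,\varphi}$ has the law of $2^{2/3}\arg\min_x\{W(x)+x^2\}$.*

The next theorem does not require $\delta_n/\rho_n$ to converge.

**Theorem 2 (Likelihood ratio intervals).** *Assume (C1)–(C6). Fix $q>0$ and let $\mathcal I_n=\{t:\lambda_n(t)\le q\}$.*

*(a) If $z_n$ is a knot or the midpoint of two adjacent knots, then*

$$\liminf_{n\to\infty}P\{\psi_0(z_n)\in\mathcal I_n\}\ge P(\chi_1^2\le q).$$

*The restriction on $z_n$ is unnecessary if $n^{1/3}\delta_n$ tends to $0$ or to $\infty$.*

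*(b) For any position of $z_n$ relative to the knots,*

$$\sup_{t\in\mathcal I_n}|t-\psi_0(z_n)|=O_p\big[\min\{(k_n/n)^{1/2},\,n^{-1/3}\}\big].$$

**Remark 2.** For a prescribed point $z_0$, place one knot at $z_0$ and lay out the others from there, at equal distances or equal numbers of observations. Merge a short end interval with its neighbor. Theorem 2(a) then applies. By Theorem 1(a), no critical value below the $\chi_1^2$ quantile works in all regimes. If $v\ne J$, their ratio may be replaced by a consistent estimator.

**Remark 3.** The pointwise error of an unconstrained spline is of order $(k_n/n)^{1/2}$. With ordered coefficients it stops growing at $k_n\asymp n^{1/3}$. Beyond that order, even the limit law is free of the number of knots and of $l$. This is a precise form of the insensitivity to knots reported in [12,14].

## 4. Examples

### 4.1. Partly linear regression

In (1), take $\ell(y,\eta)=-(y-\eta)^2/2$. Suppose $\varepsilon$ is independent of $(X,Z)$, with mean zero, variance $\sigma^2>0$ and finite fourth moment. Normality is not needed. Then $J=1$, $v=\sigma^2$ and $h^*=E(X\mid Z)$. The statistic $\lambda_n(t)$ is the increase in the residual sum of squares caused by the constraint $\psi(z_n)=t$, divided by $\sigma^2$.

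With $k_n\sim An^{1/3}$ equally spaced knots,

$$c=A^{-1}\{f(z_0)\psi_0'(z_0)^2/\sigma^2\}^{1/3}\in(0,\infty).$$

Thus the cube root rule of [12] lies in the non-normal regime. The rule $k_n\sim n^{2/5}$ lies in the Chernoff regime.

### 4.2. Current status data

Let $Y$ indicate whether an event has occurred by the inspection time $Z$. Suppose that the event time is independent of $Z$ given $X$, and that

$$P(Y=1\mid X,Z)=G\{X^T\beta+\psi(Z)\}.$$

The Cox model has $G(\eta)=1-\exp(-e^\eta)$, with $\psi$ the logarithm of the cumulative baseline hazard. The proportional odds model has logistic $G$. We take the inspection window to be bounded away from time zero and rescale it to $[0,1]$.

In both models, $\log G$ and $\log(1-G)$ are smooth with negative second derivatives. The derivative and moment requirements in (C4) therefore hold, and $v=J$. Under the remaining conditions, Theorem 2 gives intervals for the baseline distribution whose calibration involves no estimated quantity. Logistic and Poisson regression are covered in the same way.

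## 5. Final remarks and future problems

Monotone spline likelihood estimation has three pointwise regimes, and the customary number of knots lies at the transition. One likelihood ratio interval is valid in all three.

Several cases are not covered. In the critical regime we have the limit law at every phase, but the $\chi_1^2$ bound only at knots and midpoints. We do not treat boundary points, zeros of $\psi_0'$, or knots selected from the responses. Likelihoods that involve $\psi$ at several times per subject, as in [13,21], do not have banded Hessians and need an extension of Lemma 2.

## Appendix

Put $r=\rho_n$ if $c<\infty$ and $r=\delta_n$ if $c=\infty$, and write $\delta=\delta_n$. In both cases,

$$s_n=\sigma_0(nr)^{-1/2},\qquad \delta\le Cr,\qquad r^{-1}\le Cn^{1/3},\qquad \delta^p=o(s_n).$$

Constants may depend on $c$, but not on $n$ or $M$. Functions are identified with their vectors of values at the observations, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. In matrix expressions, $X$ is the design matrix.

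We argue conditionally on the $Z_i$. By passing to subsequences, we may assume that the convergence statements involving only the $Z_i$ hold almost surely. Bounded convergence then gives the unconditional results.

### A.1. Preliminary bounds

Bernstein's inequality on a fine grid, a union bound and (C5) show that, for each $\epsilon>0$, the number of observations in an interval $A$ is $\{1+o(1)\}n\int_Af$, uniformly over $|A|\ge\epsilon\delta$. On a knot interval, a polynomial $P$ of degree less than $l$ satisfies $\sup|(P^2)'|\le C\delta^{-2}\int P^2$. Hence its empirical and integrated squared norms are uniformly comparable. Stability of the B-spline basis [6] gives

$$\Big\|\sum_j\alpha_jB_j\Big\|^2\asymp n\int\Big(\sum_j\alpha_jB_j\Big)^2\asymp n\delta\sum_j\alpha_j^2. \tag{A.1}$$

Let $\Pi$ be the projection onto the spline space, and put $X^\circ=X-E(X\mid Z)$. Conditional second moments give $X^{\circ T}\Pi X^\circ=O_p(k_n)$ and $X^{\circ T}(I-\Pi)E(X\mid Z)=O_p(n^{1/2})$. By (C1), the smallest eigenvalue of $X^T(I-\Pi)X$ is at least $n/C$ with probability tending to one. On that event,

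$$n|b|^2+\|u\|^2\le C\|Xb+u\|^2 \tag{A.2}$$

for all vectors $b$ and all splines $u$.

By spline approximation [6], there is a spline $\psi_n$ with $\sup|\psi_n-\psi_0|\le C\delta^p$. After adding a constant, we may assume $\psi_n(z_n)=\psi_0(z_n)$. Let $g_j$ be the Greville points. The spline $\sum_j\psi_0(g_j)B_j$ is within $C\delta^2$ of $\psi_0$. By stability in the supremum norm, $\psi_n$ therefore has coefficients $\psi_0(g_j)+O(\delta^2)$. For large $n$ these stay away from $\pm L$, and their increments lie in $[\delta/C,C\delta]$. In particular, $\psi_n\in\mathcal M_n$.

Let $\hat\beta_n^0$ be the estimator of $\beta$ under the constraint $\psi(z_n)=\psi_0(z_n)$.

**Lemma 1.** *Both $\hat\beta_n-\beta_0$ and $\hat\beta_n^0-\beta_0$ are $o_p(s_n)$.*

*Proof.* Put $\gamma=r^{-3/5}$. Let $\xi\in\mathbb R^n$ have independent centered coordinates with bounded fourth moments. We claim that, uniformly over $\psi\in\mathcal M_n$,

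$$|\langle\xi,\psi-\psi_n\rangle|\le O_p(\gamma)(\|\psi-\psi_n\|+\gamma). \tag{A.3}$$

If $c=\infty$, this follows from $E\|\Pi\xi\|^2\le C/r$.

If $c<\infty$, then $\gamma\asymp n^{1/5}$. Order the observations by $Z$ and divide them into $m=\lceil n^{2/5}\rceil$ consecutive groups of nearly equal size. The vector of group means of $\psi-\psi_n$ contributes at most $O_p(m^{1/2})\|\psi-\psi_n\|$. By summation by parts, the remainder contributes at most twice the total variation of $\psi-\psi_n$ times the largest absolute partial sum of $\xi$ within a group. The variation is bounded. Doob's fourth moment inequality bounds the largest partial sum by $O_p[\{m(n/m)^2\}^{1/4}]=O_p(n^{2/5})$. This proves (A.3).

Let $(\beta_0+b,\tilde\psi)$ be either fit. Put $\Delta=Xb+\tilde\psi-\psi_n$ and $\zeta=\psi_n-\psi_0$, so that $\|\zeta\|=o(\gamma)$. The fitted score vector is

$$\tilde S=S-\tilde D(\Delta+\zeta),$$

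where $\tilde D$ is diagonal, $C^{-1}\le\tilde D_i\le C$, and $|\tilde D_i-D_i|\le C|\Delta_i+\zeta_i|$. Since $(\beta_0,\psi_n)$ is feasible, $\langle\tilde S,\Delta\rangle\ge0$. Together with (A.2), (A.3) and $X^TS=O_p(n^{1/2})$, this gives

$$\|\Delta\|+\|\tilde\psi-\psi_n\|=O_p(\gamma),\qquad \langle\tilde S,\Delta\rangle=O_p(\gamma^2).$$

Put $\omega=r^{1/2}$ and $\chi(z)=\min\{1,(|z-z_n|/\omega-1)_+\}$. Let $h_n$ be the vector of splines with coefficients $h^*(g_j)\chi(g_j)$. Since $\delta=o(\omega)$, we have $h_n(z_n)=0$ and $\|h_n-h^*\|^2\le Cn\omega$. The coefficient increments of $h_n$ are $O(\delta/\omega)$.

Consequently $(\beta_0+t,\psi_n-t^Th_n)$ is feasible in both problems whenever $|t|\le\omega/C$. The first order condition $\langle\tilde S,(X-h_n)t-\Delta\rangle\le0$ yields

$$(X-h_n)^T\tilde S=O_p(\gamma^2/\omega).$$

With $U=X-h^*$ and $D=\mathrm{diag}(D_i)$, the left side equals

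$$(X-h_n)^TS-(h^*-h_n)^T\tilde D(\Delta+\zeta)-U^T(\tilde D-D)(\Delta+\zeta)-U^TD(\tilde\psi-\psi_n+\zeta)-U^TDXb.$$

The first four terms are $O_p(n^{1/2})$, $O_p\{(n\omega)^{1/2}\gamma\}$, $O_p(\gamma^2)$ and $O_p(\gamma^2)$. The last of these bounds uses (A.3) and $E(DU\mid Z)=0$. Moreover, $n^{-1}U^TDX$ converges to $E(DUU^T)$, which is positive definite by (C1) and (C4). Therefore

$$|b|/s_n=O_p\big(r^{1/2}+r^{3/20}+n^{-1/2}r^{-6/5}\big)=o_p(1).\qquad\square$$

### A.2. The locality lemma

This subsection is deterministic. Vectors are indexed by finitely many consecutive points $j$ of a translate of $\mathbb Z$. We assign to $j$ the position $x=jh$, where $0<h\le C$, and write

$$\|u\|_A^2=h\sum_{jh\in A}u_j^2.$$

The index set is assumed to contain every lattice point with position in $[-M,M]$.

Let $F$ be twice continuously differentiable on a cube whose coordinates all range over the same interval. Assume

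$$\partial_i\partial_jF=0\quad(|i-j|\ge l),\qquad (h/C)I\preceq\nabla^2F\preceq ChI.$$

A vector is *admissible* if it is nondecreasing and lies in the cube. Fix an admissible vector $a$ such that, for some $\mu\ge1$,

$$\mu h/C\le a_{j+1}-a_j\le C\mu h.$$

An admissible $\alpha$ is *$M$-close* if $\|\alpha-a\|_{[-M,M]}^2\le CM^2$.

Let $K_M$ be the set of admissible vectors equal to $a$ outside $[-M,M]$, and let $K_\infty$ contain all admissible vectors. Given a linear functional $\tau$ of the coordinates $|j|\le l$, put $K_M^0=\{\alpha\in K_M:\tau(\alpha)=\tau(a)\}$. Denote the minimizers of $F$ on these sets by $\alpha^M$ and $\alpha^{M,0}$, and put $T_M=F(\alpha^{M,0})-F(\alpha^M)$.

We write $\epsilon_M$ for a quantity of the form $C\exp(-M^{1/3}/C)$.

**Lemma 2.** *The following hold for $M\ge M_0$. The threshold $M_0$ and the constants in $\epsilon_M$ depend only on $l$ and the constants above.*

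*(a) Let $\alpha,\alpha'$ be $M$-close and let $|x_0|\le M/2$. Suppose that*

$$\langle\nabla F(\alpha')-\nabla F(\alpha),g\rangle\le0$$

*whenever $g$ is supported in $|x-x_0|\le M/4$ and both $\alpha+g$ and $\alpha'-g$ are admissible. Then*

$$\|\alpha'-\alpha\|^2_{[x_0-M/8,\,x_0+M/8]}\le\epsilon_M.$$

*(b) Let $M\le M'\le\infty$. If $\alpha^M,\alpha^{M,0},\alpha^{M'},\alpha^{M',0}$ are $M$-close, then*

$$\|\alpha^M-\alpha^{M'}\|_{[-M/8,M/8]}+|T_M-T_{M'}|\le\epsilon_M.$$

*Proof.* **Step 1: a uniform bound.** Suppose $\alpha$ is $M$-close and $\alpha-a=t>0$ at a position $|x|\le7M/8$. By monotonicity, $\alpha-a\ge t-C\mu M^{2/3}$ on $[x,x+M^{2/3}]$. Hence

$$M^{2/3}(t-C\mu M^{2/3})_+^2\le CM^2,$$

and so $t\le C\mu M^{2/3}$. Negative deviations are treated by looking to the left. Interpolating $a$ linearly, we conclude that for $\kappa=CM^{2/3}$, with $C$ large enough,

$$a(x-\kappa)\le\alpha(x)\le a(x+\kappa),\qquad |x|\le7M/8. \tag{A.4}$$

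Take $M_0$ so large that $lh\le\kappa\le M/40$.

**Step 2: an exchange.** Let $\alpha,\alpha'$ be $M$-close, and put $u=\alpha'-\alpha$. For $-3M/4\le x_1<x_2\le3M/4$, let $H$ be truncation to $[a(x_1),a(x_2)]$. Define, coordinatewise,

$$g=H(\alpha')-H(\alpha).$$

Each $g_j$ lies between $0$ and $u_j$. Both $H$ and $\mathrm{id}-H$ are nondecreasing, so

$$\alpha+g=(\mathrm{id}-H)(\alpha)+H(\alpha'),\qquad \alpha'-g=(\mathrm{id}-H)(\alpha')+H(\alpha)$$

are admissible. By (A.4) and monotonicity, $g=u$ on $[x_1+\kappa,x_2-\kappa]$ and $g=0$ outside $(x_1-\kappa,x_2+\kappa)$.

Let $G$ be any average of Hessians of $F$. Since $G$ is banded,

$$|g^TG(u-g)|\le C\|u\|_A^2, \tag{A.5}$$

where $A$ is the set of positions within $2\kappa$ of $x_1$ or $x_2$.

**Step 3: proof of (a).** Put $E(R)=\|u\|^2_{[x_0-R,x_0+R]}$. For $0\le R\le M/4-5\kappa$, apply Step 2 with $x_1=x_0-R-3\kappa$ and $x_2=x_0+R+3\kappa$. Let $G$ be the average Hessian on the segment from $\alpha$ to $\alpha'$. The hypothesis gives

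$$0\ge g^TGu=g^TGg+g^TG(u-g).$$

By (A.5), $E(R)\le C\{E(R+5\kappa)-E(R)\}$, that is,

$$E(R)\le\frac{C}{C+1}E(R+5\kappa).$$

Starting at $R=M/8$, iterate $\lfloor M/(40\kappa)\rfloor$ times and use $E(M/4)\le CM^2$.

**Step 4: proof of (b).** Adding the first order conditions for $\alpha^M$ and $\alpha^{M'}$ verifies the hypothesis of (a) at $x_0=0$. This bounds their difference.

Next take $\alpha=\alpha^{M'}$ and $\alpha'=\alpha^{M,0}$. Perturbations supported in $M/4\le|x|\le3M/4$ do not affect $\tau$, so (a) applies at $x_0=\pm M/2$. Perform the exchange with $x_1=-M/2$ and $x_2=M/2$. Then $\alpha+g\in K^0_{M'}$ and $\alpha'-g\in K_M$. Furthermore,

$$F(\alpha+g)+F(\alpha'-g)-F(\alpha)-F(\alpha')=-\int_0^1\!\!\int_0^1g^T\nabla^2F\{\alpha+sg+t(u-g)\}(u-g)\,ds\,dt.$$

By (A.5) and (a), this is at most $\epsilon_M$. Thus

$$F(\alpha^{M',0})+F(\alpha^M)\le F(\alpha^{M'})+F(\alpha^{M,0})+\epsilon_M,$$

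or $T_{M'}\le T_M+\epsilon_M$. Taking $\alpha=\alpha^M$ and $\alpha'=\alpha^{M',0}$ gives the reverse inequality. $\square$

### A.3. Proof of Theorem 1 (convergence, and parts (a) and (c))

**Reduction to a bounded window.** Let $b_n\in\Theta$ be any random sequence with $b_n-\beta_0=o_p(s_n)$. Relabel the B-splines consecutively by $\mathbb L$, giving the label $\varphi+l/2$ to the one whose support begins at the first knot in $[z_n,1]$. Put $h=\delta/r$, $c$ or $1$ according as $c=0$, $0<c<\infty$ or $c=\infty$. Thus $h\asymp\delta/r$.

Represent a spline $\psi$ by the coefficients of $\{\psi-\psi_0(z_n)\}/s_n$, and let $a$ represent $\psi_n$. Let $\tau$ be evaluation at $z_n$, and set

$$F_n(\psi)=-\frac{2J(z_0)}{v(z_0)}\{l_n(b_n,\psi)-l_n(b_n,\psi_n)\}.$$

By (A.1) and (C4), the assumptions of Section A.2 hold with $\mu=\psi_0'(z_0)r/s_n$. This equals $1$ if $c<\infty$ and tends to infinity otherwise.

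We verify closeness. Both minimizers for the window $M$ satisfy $F_n\le0$. For either one, $u=\psi-\psi_n$ is supported on an interval containing at most $CnMr$ observations. With probability tending to one, the scores at $(b_n,\psi_n)$ all differ from the $S_i$ by at most $s_n$. Strong concavity then gives

$$\|u\|^2\le C|\langle S,u\rangle|+CM^{1/2}\|u\|.$$

If $c=\infty$, $u$ lies in a fixed space of dimension $O(M)$. Markov's inequality gives $|\langle S,u\rangle|\le M\|u\|$ outside an event of probability $C/M$.

If $c<\infty$, the free coefficients of $\psi$ lie between the fixed coefficients on either side. Hence $u$ has total variation at most $CMr$. By Kolmogorov's inequality, the partial sums of the ordered $S_i$ in the window are bounded by $M(nr)^{1/2}$ outside an event of probability $C/M$. Since $nr^3$ is constant, summation by parts gives $|\langle S,u\rangle|\le CM^2$.

In both cases $\|u\|^2\le CM^2$, which is $M$-closeness by (A.1).

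Let $M_n\asymp1/r$ be the largest power of two for which the index set contains all lattice positions in $[-2M_n,2M_n]$. The whole sieve has dimension $O(M_n)$ if $c=\infty$, and its elements have supremum norm and variation at most $C\asymp M_nr$. The same argument therefore shows that the two minimizers for $M=\infty$ are $M_n$-close, outside an event of probability $o(1)$.

For a spline $\psi$, define its rescaled error by

$$e(x)=(\psi-\psi_n)(z_n+rx)/s_n.$$

Let $\hat e_{n,M}$ be the rescaled error of the minimizer on $K_M$, and let $T_{n,M}(b_n)$ be the difference of minima defined in Section A.2. Let $\|\cdot\|_*$ be the supremum norm on $[-1,1]$ if $c>0$, and the $L_2[-1,1]$ norm if $c=0$.

Apply Lemma 2(b) successively to $M,2M,\dots,M_n,\infty$, and add the errors and the exceptional probabilities. For each sufficiently large power of two $M$, and for $M'=2M$ or $M'=\infty$,

$$\limsup_nP\big\{\|\hat e_{n,M}-\hat e_{n,M'}\|_*+|T_{n,M}(b_n)-T_{n,M'}(b_n)|>\epsilon_M\big\}\le C/M. \tag{A.6}$$

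**Convergence on a fixed window.** Put $x_i=(Z_i-z_n)/r$. Let $W_n$ and $A_n$ be the step functions that vanish at zero and have jumps at $x_i$ of sizes

$$\frac{J(z_0)}{v(z_0)}s_nS_i\qquad\text{and}\qquad\frac{J(z_0)}{v(z_0)}s_n^2D_i,$$

respectively. The functional central limit theorem, with Lyapunov's condition, gives $W_n\Rightarrow W$ on compact sets. Chebyshev's inequality and monotonicity give $A_n(x)\to x$ uniformly on compact sets, in probability.

A bounded window contains $O(s_n^{-2})$ observations, and $|b_n-\beta_0|+\delta^p=o_p(s_n)$. Taylor's formula therefore gives

$$F_n(\psi)=\int e^2\,dA_n-2\int e\,dW_n+o_p(1), \tag{A.7}$$

uniformly over errors with a common bound and a common compact support. The leading terms do not involve $b_n$.

Use an almost sure representation of these convergences. Integration by parts shows that $F_n-Q\to0$ uniformly over errors with a common compact support and a common bound on their variation. By Helly's theorem, such a class is relatively compact in $L_2$, and $Q$ is continuous on its closure. It remains to check that the feasible sets converge, with and without the constraint $e(0)=0$.

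*Case $0<c<\infty$.* There are finitely many free coefficients, and the rescaled basis functions converge uniformly. The constraints read $e_{j+1}-e_j\ge-c+o(1)$. The origin is interior to the limiting polytope, and the hyperplanes $e(0)=0$ pass through the origin and converge. Both feasible sets therefore converge.

*Case $c=\infty$.* The dimension is again fixed, and the inequality constraints are eventually inactive on every bounded set. Convexity of $F_n$ and coercivity of $Q$ keep the minimizers bounded.

*Case $c=0$.* The function $\{\psi_n(z_n+rx)-\psi_0(z_n)\}/s_n$ tends to $x$ locally uniformly. Hence any limit $e$ of feasible errors has $u(x)=x+e(x)$ nondecreasing and equal to $x$ outside $[-M,M]$. Under the equality constraint, it also satisfies $u(0-)\le0\le u(0+)$.

Conversely, given such a $u$, use the coefficients $u(jh)$ for $|jh|\le M$, truncated to the range of the $a_j$ in the window. Under the equality constraint, replace those with $|j|\le l$ by zero. These vectors are feasible, and their splines converge to $u$ at every continuity point.

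Since $Q$ is strictly convex, in every case

$$(\hat e_{n,M},T_{n,M}(b_n))\Rightarrow(\hat e_M,\Lambda_M),$$

jointly for finitely many $M$. By (A.7), also $T_{n,M}(b_n)-T_{n,M}(\beta_0)=o_p(1)$.

**Removal of the window.** The portmanteau theorem and (A.6) give

$$P\{\|\hat e_M-\hat e_{2M}\|_*+|\Lambda_M-\Lambda_{2M}|>\epsilon_M\}\le C/M.$$

By the Borel–Cantelli lemma, $(\hat e_M,\Lambda_M)$ converges almost surely along powers of two, to $(\hat e,\Lambda_{c,\varphi})$, say. The converging together theorem [4, Theorem 3.2] and (A.6) give

$$(\hat e_{n,\infty},T_{n,\infty}(b_n))\Rightarrow(\hat e,\Lambda_{c,\varphi}).$$

Also $T_{n,\infty}(b_n)-T_{n,\infty}(\beta_0)=o_p(1)$.

By Lemma 1, we may take $b_n=\hat\beta_n$ or $b_n=\hat\beta_n^0$. With the first choice, $\hat e_{n,\infty}$ is the rescaled error of $\hat\psi_n$. The definitions of the two estimators imply

$$T_{n,\infty}(\hat\beta_n^0)\le\lambda_n\{\psi_0(z_n)\}\le T_{n,\infty}(\hat\beta_n).$$

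This proves the joint convergence for $c>0$.

For $c=0$, the usual characterization of isotonic regression identifies $x+\hat e_M(x)$ on $[-M,M]$. It is the slope of the greatest convex minorant of $W(x)+x^2/2$ on that interval, truncated to $[-M,M]$. For large $M$, this agrees on $[-1,1]$ with the slope of the minorant over the whole line. That slope is almost surely continuous at zero, and its value there has the law stated in (c); see [8]. Convergence in $L_2$ of monotone functions implies convergence at interior continuity points of the limit. This proves the joint convergence for $c=0$, and (c).

For $c=\infty$, the variable $\hat e_M(0)$ is centered normal with variance $\sigma_M^2=\sup_{e\in\mathcal E_M\setminus\{0\}}e(0)^2/\int e^2$, and $\Lambda_M=\hat e_M(0)^2/\sigma_M^2$. These variances increase and are bounded, by stability of the basis. This proves (a). $\square$

### A.4. Proof of Theorem 2 (likelihood ratio intervals)

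Working conditionally and along subsequences, we may assume that $\delta_n/\rho_n$ and $\varphi_n$ converge.

**Coverage.** It suffices to show that $\Lambda_M$ is stochastically no larger than $\chi_1^2$ in the stated cases, because this property passes to weak limits. For $c=\infty$ there is equality.

Let $0<c<\infty$ and $\varphi\in\{0,1/2\}$. The span of $\mathcal E_M$ is a finite-dimensional subspace of $L_2$. On it, $Q(e)=\|\xi-e\|_2^2-\|\xi\|_2^2$ for a standard Gaussian element $\xi$. Let $\pi(\xi)$ be the projection of $\xi$ onto the closed convex set $\mathcal E_M$, and define

$$\mathcal F=\{\xi:\pi(\xi)(0)=0\}.$$

Take $\xi'\in\mathcal F$ and $e'=\pi(\xi')$. For every $e\in\mathcal E_M$, the projection inequality gives $\|\xi'-e\|_2^2\ge\|\xi'-e'\|_2^2+\|e-e'\|_2^2$. Hence

$$\|\xi-e'\|_2^2-\|\xi-e\|_2^2\le2\langle\xi-\xi',e-e'\rangle-\|e-e'\|_2^2\le\|\xi-\xi'\|_2^2.$$

Since $e'(0)=0$, it follows that

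$$\Lambda_M\le\operatorname{dist}(\xi,\mathcal F)^2. \tag{A.8}$$

At these two phases $\mathbb L=-\mathbb L$. The isometry $e(x)\mapsto-e(-x)$ therefore preserves $\mathcal E_M$, and it reverses the sign of $e(0)$. Thus each of the closed sets $A_\pm=\{\xi:\pm\pi(\xi)(0)\ge0\}$ has probability at least $1/2$.

The Gaussian isoperimetric inequality [5,16] states that the closed $t$-neighborhood of a set of probability at least $1/2$ has probability at least $\Phi(t)$, where $\Phi$ is the standard normal distribution function. A ball that meets both $A_+$ and $A_-$ meets $\mathcal F$, by continuity of $\pi$. By (A.8),

$$P(\Lambda_M>t^2)\le2\{1-\Phi(t)\}=P(\chi_1^2>t^2).$$

Finally, the convergence of feasible sets in Section A.3 shows that $\Lambda_M$ for $c=0$ is the pathwise limit of the variables $\Lambda_M$ with phase zero and mesh decreasing to zero. It therefore obeys the same bound.

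**Length.** If $t\in\mathcal I_n$, there is a feasible $(\beta,\psi)$ with $\psi(z_n)=t$ whose log-likelihood is within a constant of the maximum. Strong concavity and the first order condition give $\|X(\beta-\hat\beta_n)+\psi-\hat\psi_n\|\le C$. By (A.2), $\|\psi-\hat\psi_n\|\le C$ with probability tending to one.

If $c>0$, (A.1) gives $\sup|\psi-\hat\psi_n|\le Cs_n$, and Section A.3 gives $|t-\psi_0(z_n)|=O_p(s_n)$.

If $c=0$, put $u(x)=\{\psi(z_n+rx)-\psi_0(z_n)\}/s_n$. By (A.1) and Section A.3, its $L_2[-1,1]$ norm is $O_p(1)$. Monotonicity gives $|u(0)|\le\int_{-1}^1|u|=O_p(1)$.

Both bounds are uniform over $t\in\mathcal I_n$, and $s_n\asymp\min\{(k_n/n)^{1/2},n^{-1/3}\}$. $\square$

### A.5. Proof of Theorem 1(b) (non-normality)

**The tail bound.** The law of $V_{c,\varphi}$ does not depend on the model, so we may choose a convenient one. Take $Y=Z+\varepsilon$, with $Z$ uniform, $\varepsilon$ standard normal and no linear part. Use equally spaced knots with $n^{1/3}\delta\to c$ and points $z_n\to1/2$ of limiting phase $\varphi$. Here $r=s_n=n^{-1/3}$.

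For $t\ge8c$ and large $n$, there is a knot $z_n'$ with $tr/4\le z_n'-z_n\le tr/2$. Suppose that $\hat\psi_n(z_n)-z_n>tr$. Every $\psi\in\mathcal M_n$ with $\psi(z_n')=z_n'$ then satisfies $\hat\psi_n-\psi\ge tr/2$ on $[z_n,z_n']$. By the projection inequality,

$$\mathrm{lrt}_n(z_n',z_n')\ge\{1+o(1)\}\frac{ntr}{4}\Big(\frac{tr}{2}\Big)^2=\{1+o(1)\}\frac{t^3}{16}.$$

The convergence proved in Section A.3, together with Theorem 2(a) at $z_n'$, gives

$$P(V_{c,\varphi}>t)\le P(\chi_1^2\ge t^3/16)\le e^{-t^3/32}.$$

A knot to the left of $z_n$ gives the same bound for the lower tail.

**Nondegeneracy.** Let $w$ be a continuous path with $|w(x)|\le A(1+|x|)$. Almost every Brownian path satisfies such a bound for some $A$. Write $V_M(w)$ for $\hat e_M(0)$ when $W$ is replaced by $w$.

Regard $Q$ as a function of the coefficients $cj+e_j$, on a sufficiently large index set and cube. The assumptions of Section A.2 hold with $h=c$ and $\mu=1$. For $e\in\mathcal E_M$ with $Q(e)\le0$,

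$$\int e^2\le2\Big|\int w\,de\Big|\le CAM^2.$$

By Lemma 2(b), $V_M(w)$ converges along powers of two to a limit $V(w)$, uniformly over paths with the same $A$.

Replacing $w$ by $w+\mathrm{id}$ has the same effect on the gradient of $Q$ as replacing $e$ by $e-1$. Hence the minimizing coefficients for $w+\mathrm{id}$, each reduced by one, satisfy the first order conditions for $w$ in the interior of the window. They are also $M$-close. Lemma 2(a) gives

$$V_M(w+\mathrm{id})-1-V_M(w)\to0.$$

Let $\iota_M(x)$ be $x$ truncated to $[-2M,2M]$. For large $M$, we have $V_M(w+\iota_M)=V_M(w+\mathrm{id})$. All the paths $w+\iota_M$ satisfy the growth bound with $A+1$. Consequently,

$$V(W+\iota_M)\to V(W)+1\quad\text{almost surely}.$$

By the Cameron–Martin theorem, $W+\iota_M$ and $W$ have equivalent laws. If $V(W)$ were almost surely constant, every $V(W+\iota_M)$ would equal the same constant almost surely, a contradiction. Thus $V_{c,\varphi}$ is nondegenerate, and the tail bound excludes every nondegenerate normal law. $\square$
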